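# The exact order of the mixing coefficients of non-stationary linear INGARCH(1,1) processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors and at every time and lag, the coefficients of absolute regularity of a linear Poisson-INGARCH(1,1) process with time-varying coefficients and an arbitrary non-negative deterministic trend. The sum of the coefficients may equal or exceed one. We assume only that the coefficient of the lagged intensity stays uniformly below one and that the lagged count carries a share of the feedback which is bounded away from zero. If the trend is also bounded away from zero, the mixing coefficients are of the same order as the autocorrelations. This extends to independent covariates whose variances are at most proportional to their means. Within this class, a trend never destroys the absolute regularity that holds with a constant intercept, and at worst it replaces the mixing coefficients by their square roots. At a unit root, a non-increasing deterministic intercept gives an absolutely regular process if and only if it is $o(1/\log t)$.

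*2020 Mathematics Subject Classification:* Primary 62M10; secondary 60J05, 60J80.

## 1. Introduction

Integer-valued GARCH models are a standard tool for time series of counts; see Ferland, Latour and Oraichi (2006) and Fokianos, Rahbek and Tjøstheim (2009). In the linear model of order (1,1), the count $Y_t$ is conditionally Poisson distributed with intensity $\lambda_t$, and $\lambda_{t+1}=a_tY_t+b_t\lambda_t+Z_{t+1}$. The input $Z_t$ may be an intercept, a trend or an exogenous covariate.

Neumann (2011) proved absolute regularity of stationary count processes under a contraction condition. Doukhan, Leucht and Neumann (2022) found that stationarity is not needed. If $\sup_t(a_t+b_t)<1$, the counts are absolutely regular at a geometric rate under any non-negative deterministic trend, however fast it grows. Their bound is designed to be insensitive to the trend. This leaves open what the trend actually does: how do the mixing coefficients depend on the three sequences $(a_t)$, $(b_t)$ and $(Z_t)$?

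We answer this question up to constant factors, assuming that $\sup_t b_t<1$ and $\inf_t a_t/(a_t+b_t)>0$. For a deterministic input, the coefficient at time $k$ and lag $n$ is comparable to the root of an explicit scalar equation, truncated at one. The constants do not depend on $k$, $n$ or the input. One formula thus covers contractive, critical and explosive feedback, as well as arbitrary switching between them, and it gives a necessary and sufficient condition for absolute regularity. If the input is bounded away from zero, the formula reduces to the autocorrelation. If the input vanishes asymptotically, the process can be absolutely regular although its autocorrelations do not decay uniformly in time.

Section 2 contains the assumptions and the main results. In Section 3 we work out the worst effect of a trend, the unit root case and the explosive case. Section 4 compares our results with the literature, and Section 5 contains the proofs.

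## 2. Assumptions and main results

Let $X_t=(Y_t,Z_t)$ and $\mathcal F_t=\sigma(X_0,\dots,X_t)$, with $\mathcal F_{-1}$ trivial. We assume that, for $t\in\mathbb N_0$,

$$Y_t\mid \mathcal F_{t-1},Z_t\ \sim\ \mathrm{Pois}(\lambda_t), \tag{2.1a}$$

$$\lambda_0=Z_0,\qquad \lambda_{t+1}=a_tY_t+b_t\lambda_t+Z_{t+1}. \tag{2.1b}$$

The input $Z_t\ge0$ is independent of $\mathcal F_{t-1}$ and has a finite mean $z_t$. It is indexed by the time at which it enters the intensity, and we call it *deterministic* if $Z_t=z_t$ for all $t$. The coefficients are non-random and satisfy the following conditions.

**(A1)** There is some $\bar b<1$ such that $0\le b_t\le\bar b$ for all $t$.

**(A2)** There is some $\kappa\in(0,1]$ such that $a_t>0$ and $q_t:=a_t/(a_t+b_t)\ge\kappa$ for all $t$.

No upper bound on $a_t$ is required. For constant coefficients the two conditions mean $a>0$ and $0\le b<1$. For INARCH(1) processes, where $b_t=0$, they hold for every positive sequence $(a_t)$.

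With $d_{TV}(P,Q)=\sup_B|P(B)-Q(B)|$, the local and the global coefficients of absolute regularity are

$$\beta(k,n)=\mathbb E\,d_{TV}\big(\mathcal L((X_t)_{t\ge k+n}\mid\mathcal F_k),\ \mathcal L((X_t)_{t\ge k+n})\big),\qquad \beta(n)=\sup_{k\ge0}\beta(k,n).$$

The process is absolutely regular if $\beta(n)\to0$. We write $u\asymp v$ if $cv\le u\le Cv$. Unless stated otherwise, $c$ and $C$ are positive constants which depend only on $\bar b$ and $\kappa$ and may change from line to line.

To remove the mean growth caused by the feedback, we put

$$g_t=\prod_{j=0}^{t-1}\frac1{a_j+b_j},\qquad w_t=g_tz_t,\qquad \tau(i,t)=\sum_{j=i}^t g_j .$$

Fix $k\ge0$ and $n\ge1$, and let $T=k+n$. We define

$$L_i=\tau(i,k)\quad(0\le i\le k),\qquad R=\tau(k+1,T),\qquad D=\sum_{i=k+1}^Tw_i\,\tau(i,T).$$

One may regard $\tau$ as the intrinsic clock of the process. On this clock, $L_i$ is the age of the input $Z_i$, and $R$ is the length of the gap between past and future.

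The past acts on the future only through

$$\xi=g_{k+1}(a_kY_k+b_k\lambda_k).$$

For $x\ge0$, conditioning on $\xi=x$ means that the model is started at time $k+1$ with $\lambda_{k+1}=x/g_{k+1}+Z_{k+1}$. Let $Q_x$ be the resulting law of $(X_t)_{t\ge T}$. For every $x_0\ge0$, the triangle inequality and convexity give

$$\beta(k,n)=\mathbb E\,d_{TV}(Q_\xi,\mathbb EQ_\xi)\le2\,\mathbb E\,d_{TV}(Q_\xi,Q_{x_0}). \tag{2.2}$$

The first task is therefore to find the distance between two such laws. It is governed by the scale

$$S(x)=\sqrt{R^2+Rx+D}.$$

**Proposition 2.1.** *Suppose that (A1) and (A2) hold and that the input is deterministic. Then, for all $x,x'\ge0$,*

$$d_{TV}(Q_x,Q_{x'})\asymp\min\Big\{1,\frac{|x-x'|}{S(x)}\Big\}.$$

The three terms of $S(x)^2$ correspond to three ways of forgetting. A difference between two intensities may die out ($R^2$). It may be masked by the fluctuations of the inherited intensity ($Rx$). It may also be masked by the fluctuations which the input generates during the gap ($D$). The lower bound shows that these three effects account for all of the forgetting.

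It remains to average over $\xi$, whose fluctuations may be spread over many scales. For $s>0$ and $\varepsilon\ge0$, let

$$F_s(\varepsilon)=\sum_{i=0}^k\frac{w_iL_i}{(L_i+\varepsilon s)(L_i+s)},\qquad\text{and put}\qquad \bar s=S\Big(\sum_{i\le k:\ L_i\le R}w_i\Big). \tag{2.3}$$

Since $F_{\bar s}$ is continuous and non-increasing, the equation $F_{\bar s}(\varepsilon)=\varepsilon$ has a unique root $\varepsilon(k,n)\ge0$.

**Theorem 2.1.** *Suppose that (A1) and (A2) hold and that the input is deterministic.*

*(i) For all $k\ge0$ and $n\ge1$,*

$$\beta(k,n)\asymp\min\{1,\varepsilon(k,n)\}.$$

*(ii) Let $\Phi(k,n)=\sum_{i=0}^kw_iL_i/(L_i+\bar s)^2$. Then*

$$c\min\{1,\Phi(k,n)\}\le\beta(k,n)\le C\sqrt{\Phi(k,n)}.$$

*In particular, the process is absolutely regular if and only if $\sup_k\Phi(k,n)\to0$ as $n\to\infty$.*

The answer becomes simpler if the input stays away from zero. We can then also admit random covariates which satisfy the following condition.

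**(A3)** There is some $K<\infty$ such that $\operatorname{var}(Z_t)\le Kz_t$ for all $t$.

This covers deterministic inputs ($K=0$) as well as Poisson and binomial covariates with arbitrary means. Let

$$V_t=\sum_{j=0}^tg_j^2\,\mathbb EY_j=\sum_{i=0}^tw_i\,\tau(i,t).$$

If $V_k=0$, then the past is degenerate and $\beta(k,n)=0$.

**Theorem 2.2.** *Suppose that (A1) to (A3) hold, and let the constants depend also on $K$.*

*(i) If $V_k>0$, then*

$$\operatorname{corr}(Y_k,Y_{k+n})\asymp\sqrt{V_k/V_{k+n}}\qquad\text{and}\qquad\beta(k,n)\le C\sqrt{V_k/V_{k+n}}.$$

*(ii) If in addition $z_t\ge\underline z>0$ for all $t$, then, with constants depending also on $\underline z$,*

$$\beta(k,n)\asymp\operatorname{corr}(Y_k,Y_{k+n})\qquad\text{for all }k\ge0,\ n\ge1.$$

*In this case $\beta(n)$ decays geometrically if $\inf_kV_{k+n}/V_k>1$ for some $n$, and $\inf_n\beta(n)>0$ otherwise.*

**Remark 1.** We prove the lower bounds for the strong mixing coefficients $\alpha(k,n)$ of the same pair of $\sigma$-algebras. Since $2\alpha(k,n)\le\beta(k,n)$, both theorems also hold with $\alpha$ in place of $\beta$.

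**Remark 2.** Neither (A1) nor (A2) can simply be omitted. If $a_t=0$ for all $t$ and the input is deterministic, the counts are independent and the lower bounds fail.

For (A1), take $a_t=1$, $b_t=3$ and a deterministic input with $z_t=1$ for $t\ne1$. Then $\lambda_{r+1}-3^r\lambda_1$ is a function of $Y_1,\dots,Y_r$. Moreover, $3^{-r}(Y_{r+1}-\lambda_{r+1})\to0$ in $L^2$, because $\mathbb E\lambda_{r+1}=O(4^r)$. Hence $(Y_t)_{t\ge1}$ determines $\lambda_1$, and therefore $Y_0$. Thus $\beta(0,1)$ is a positive number which does not depend on $z_1$, whereas $V_0/V_1\to0$ as $z_1\to\infty$.

## 3. Examples

### 3.1. The worst effect of a trend

The ratio

$$r(k,n)=\tau(0,k)/\tau(0,k+n)$$

depends only on the sums $a_t+b_t$. It describes both the model with a constant intercept and the least favourable trend.

**Corollary 3.1.** *Suppose that (A1) and (A2) hold.*

*(i) If $Z_t=z>0$ for all $t$, then $\beta(k,n)\asymp r(k,n)$, with constants depending also on $z$.*

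*(ii) Under (A3), $\beta(k,n)\le C\sqrt{r(k,n)}$, where $C$ depends also on $K$.*

*(iii) The supremum of $\beta(k,n)$ over all deterministic inputs is $\asymp\sqrt{r(k,n)}$.*

Hence a model which is absolutely regular with a constant positive intercept is absolutely regular under every trend. This happens exactly when $\sup_kr(k,N)<1$ for some $N$. It is sufficient, for instance, that $\sup_j\prod_{t=j}^{j+N-1}(a_t+b_t)<1$, which allows seasons with explosive feedback.

### 3.2. Processes with a unit root

Let $a_t=a\in(0,1]$ and $b_t=1-a$. For the deterministic input $z_t=(t+1)^\gamma$ with $\gamma\ge0$ we have $V_t\asymp(t+1)^{\gamma+2}$. Theorem 2.2 gives, with constants depending on $a$ and $\gamma$,

$$\beta(k,n)\asymp\Big(\frac{k+1}{k+n}\Big)^{1+\gamma/2}.$$

Every fixed past is forgotten, and a steeper trend accelerates this, but the process is not absolutely regular. A slowly vanishing intercept changes the picture.

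**Corollary 3.2.** *Let $a_t=a\in(0,1]$ and $b_t=1-a$, and let the input be deterministic with $\bar z=\sup_tz_t<\infty$.*

*(i) With constants depending on $a$ and $\bar z$,*

$$\beta(n)\asymp\min\Big\{1,\ \sup_{k\ge0}\sum_{i=0}^k\frac{z_i}{k-i+n}\Big\}.$$

*(ii) If $(z_t)$ is non-increasing, the process is absolutely regular if and only if $z_t\log t\to0$.*

*(iii) If $z_t=(t+1)^{-\gamma}$, then, with constants depending on $a$ and $\gamma$,*

$$\beta(n)\asymp\begin{cases}n^{-\gamma}&\text{if }0<\gamma<1,\\ n^{-1}\log(n+1)&\text{if }\gamma=1,\\ n^{-1}&\text{if }\gamma>1.\end{cases}$$

In case (iii) the sequence $(V_t)$ is regularly varying, so that $V_k/V_{k+n}\to1$ as $k\to\infty$. By Theorem 2.2(i), $\sup_k\operatorname{corr}(Y_k,Y_{k+n})$ stays bounded away from zero, although $\beta(n)\to0$. The lower bound on the input in Theorem 2.2(ii) therefore cannot be omitted.

### 3.3. Processes with explosive feedback

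Let the coefficients be constant with $0\le b<1$ and $m=a+b>1$. Suppose that (A3) holds and that $\inf_tz_t>0$. In this subsection the constants may depend on all model parameters. Since $\tau(i,t)\asymp m^{-i}$ for $i\le t$, Theorem 2.2 yields

$$\beta(k,n)^2\asymp\sum_{i=0}^kz_im^{-2i}\Big/\sum_{i=0}^{k+n}z_im^{-2i}.$$

A fixed past is thus forgotten if and only if $\sum_iz_im^{-2i}=\infty$, however irregular the input is. For $z_t=\rho^t$, the coefficient $\beta(k,n)$ is of order $1$ if $1\le\rho<m^2$, of order $\sqrt{(k+1)/(k+n)}$ if $\rho=m^2$, and of order $(m/\sqrt\rho)^n$ if $\rho>m^2$.

## 4. Relation to previous work and open questions

The closest earlier results are Corollaries 3.1 and 3.2 of Doukhan, Leucht and Neumann (2022). Under $\sup_t(a_t+b_t)<1$, they give geometric upper bounds for inputs with bounded means and for inputs with $\sup_t\mathbb E|\sqrt{Z_t}-\mathbb E\sqrt{Z_t}|<\infty$, respectively. The second proof uses a distance which is linear for small intensities and of square root type for large ones. Proposition 2.1 shows that the true distance has this shape, and it identifies how the scale depends on the gap and on the input. Our theorems do not contain all of their results: their second moment condition is weaker than (A3), they do not need (A2), and they also treat nonlinear models.

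Further upper bounds are due to Debaly, Neumann and Truquet (2023) for multivariate models with trends, to Leucht and Neumann (2025) for a log-linear model with strong trends, and to Truquet (2023) for dependent covariates. They rely on contraction conditions. Doukhan and Neumann (2019) combine contraction in the intensity alone, as in (A1), with a geometric drift condition. Lu and Zhu (2026) study stationary softplus models with a unit root and a negative intercept, for which they obtain polynomial upper bounds and exclude a geometric rate. For the linear unit root model with a constant intercept, Michel (2020) derived a diffusion limit. We are not aware of earlier two-sided estimates of $\beta(k,n)$ for general time-varying coefficients and trends.

Several of our tools come from other areas. Lemma 5.1 combines the cluster representation of Hawkes and Oakes (1974) with the classical method of estimating survival probabilities in a varying environment; see Agresti (1975) and Kersting (2020), where the clock $\tau$ also appears. Couplings based on the branching structure give total variation bounds for continuous-state branching processes in Li and Ma (2015) and Chen and Ma (2026). Lemma 5.2 adapts coupling by change of measure, as in Arnaudon, Thalmaier and Wang (2006), to counts. Lemma 5.4 and the implicit form of Theorem 2.1 are modelled on the $L^1$-estimates for infinitely divisible variables of Marcus and Rosiński (2001). We prove the versions that we need.

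Our arguments use the additivity of the linear model throughout. We leave open the corresponding questions for nonlinear intensity functions, for higher orders, and for covariates which are more dispersed than (A3) permits.

## 5. Proofs

We assume (A1) and (A2) throughout. The sum of independent processes (2.1a), (2.1b) with the same coefficients is again such a process, whose initial intensity and input are the sums of the individual ones. We call this property *additivity*.

For $M_t=g_t\lambda_t$ we have

$$M_{t+1}=M_t+q_t\,g_t(Y_t-\lambda_t)+g_{t+1}Z_{t+1},\qquad g_tY_t=M_t+g_t(Y_t-\lambda_t). \tag{5.1}$$

Given $\mathcal F_{t-1}$ and $Z_t$, the variable $g_t(Y_t-\lambda_t)$ is centred, with second moment $g_tM_t$ and third moment $g_t^2M_t$. In particular, $\mathbb EM_t=w_0+\dots+w_t$.

For $t>k$ let $\nu_t=w_{k+1}+\dots+w_t$, so that $D=\sum_{t=k+1}^Tg_t\nu_t$. Under (A3), (5.1) gives

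$$\mathbb E(g_TY_T\mid\xi=x)=x+\nu_T,\qquad\operatorname{var}(g_TY_T\mid\xi=x)\le Rx+(1+K)D. \tag{5.2}$$

For a deterministic input we regard $Q_x$ as the law of the counts alone. The symbol $*$ denotes convolution with respect to coordinatewise addition of sequences. Finally, let $B=1/(1-\bar b)$ and $C_0=(2+B)/\kappa^2$.

**Lemma 5.1.** *Let $0\le j\le T$. Start the process at time $j$ with $M_j=x$ and without further input. Then $(Y_t)_{t\ge T}$ has the law*

$$\Gamma_x=e^{-px}\sum_{l\ge0}\frac{(px)^l}{l!}\,\chi^{*l},$$

*where $\chi$ is a probability measure on the non-zero sequences. Neither $\chi$ nor $p=p(j,T)$ depends on $x$, and*

$$1\le p(j,T)\,\tau(j,T)\le C_0.$$

*Proof.* We have

$$\lambda_t=b_j\cdots b_{t-1}\lambda_j+\sum_{u=j}^{t-1}a_ub_{u+1}\cdots b_{t-1}Y_u .$$

Hence $Y_t$ can be realized as the number of births at time $t$ in the following population. Ancestors are born at the times $t\ge j$ in independent Poisson numbers with means $b_j\cdots b_{t-1}\lambda_j$. An individual born at time $u$ has, independently for each $t>u$, a Poisson number of children at time $t$ with mean $a_ub_{u+1}\cdots b_{t-1}$.

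By (A1), the total number of ancestors is Poisson with a finite mean proportional to $x$. Their families are i.i.d. with a law that does not depend on $x$. Retaining the families with a birth at some time $t\ge T$ gives the representation.

By (5.1), $g_TY_T$ has mean $x$ and variance at most $x\tau(j,T)$. The Cauchy–Schwarz inequality yields

$$1-e^{-px}\ge\mathbb P(Y_T>0)\ge \frac{x}{x+\tau(j,T)}.$$

Dividing by $x$ and letting $x\to0$ proves the lower bound.

For the upper bound let $p_t=g_t\,p(t,T)$. Then $e^{-p_t\lambda}$ is the probability, given $\lambda_t=\lambda$, that all counts from time $T$ on vanish. Therefore

$$p_T=1+b_T+b_Tb_{T+1}+\cdots,\qquad p_t=1-e^{-a_tp_{t+1}}+b_tp_{t+1}\quad(t<T),$$

and $0<p_t\le B$ by backward induction. Put $u=a_tp_{t+1}$ and $v=b_tp_{t+1}\le B$. From $1-e^{-u}\le2u/(2+u)$ we obtain

$$\frac1{p_t}-\frac1{u+v}\ge\frac{u^2}{(u+v)\big(2(u+v)+uv\big)}\ge\frac{q_t^2}{2+v}\ge\frac1{C_0}.$$

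This means $g_t/p_t\ge g_{t+1}/p_{t+1}+g_t/C_0$. Since also $g_T/p_T\ge g_T/C_0$, summation gives $1/p(j,T)\ge\tau(j,T)/C_0$. ∎

Recall that $d_{TV}(\mathrm{Pois}(\mu),\mathrm{Pois}(\mu'))\le\min\{|\mu-\mu'|,|\sqrt\mu-\sqrt{\mu'}|\}$; see Roos (2003). Applied to the number of retained families, this gives

$$d_{TV}(\Gamma_x,\Gamma_{x'})\le|x-x'|\,\min\big\{p,\sqrt{p/x}\big\}. \tag{5.3}$$

By additivity, the bound remains valid if the same deterministic input is added to both processes.

We record the special case $j=T=t$. For a deterministic input, let $P_{t,\lambda}$ be the law of $(Y_u)_{u\ge t}$ given $\lambda_t=\lambda$. Then

$$d_{TV}(P_{t,\lambda},P_{t,\lambda+\delta})\le\sqrt{C_0}\;\delta/\sqrt\lambda\qquad(\lambda>0,\ \delta\ge0). \tag{5.4}$$

The next lemma captures the masking by the input. We remove the difference between two processes gradually, at a pace proportional to the noise available at each time.

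**Lemma 5.2.** *If the input is deterministic, $D>0$ and $0<h\le R$, then $d_{TV}(Q_0,Q_h)\le CR/\sqrt D$.*

*Proof.* We may assume that $D\ge R^2$. Let $(Y_t,\lambda_t)_{t>k}$ be the process given $\xi=0$, so that $\mathbb EM_t=\nu_t$.

*Step 1: The schedule.* Put $W_t=\sum_{j=t}^Tg_j\nu_j$, so that $W_{k+1}=D$. Let $t_0$ be the first $t>k$ with $\nu_t\ge D/(2R)$. Since $(\nu_t)$ is non-decreasing and $D\le R\nu_T$, we have $t_0\le T$ and $W_{t_0}\ge D/2$. For $t_0\le t\le T$ let

$$v_t=g_t\nu_t/W_t=1-W_{t+1}/W_t .$$

Let $t_1$ be the first $t\ge t_0$ with $v_t\ge\kappa/2$. As $v_T=1$, we have $t_1\le T$. Define $\theta_t=0$ for $k<t<t_0$ and $\theta_t=v_t/q_t\in[0,1/2]$ for $t_0\le t<t_1$.

*Step 2: The damped difference.* Independently of $(Y_t)$, generate for $k<t<t_1$

$$U_t\mid\text{past}\sim\mathrm{Pois}\big((1-\theta_t)\delta_t\big),\qquad\delta_{t+1}=a_tU_t+b_t\delta_t,\qquad\delta_{k+1}=h/g_{k+1}.$$

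Let $H_t=g_t\delta_t$. Given the past, $H_{t+1}$ has mean $(1-q_t\theta_t)H_t$ and variance at most $g_tH_t$. Hence

$$\mathbb EH_{t_0}^2\le h^2+hR\le2R^2,\qquad\mathbb EH_t=hW_t/W_{t_0}\quad(t_0\le t\le t_1).$$

Put $u_t=\mathbb EH_t^2/W_t$. For $t_0\le t<t_1$ we have $W_{t+1}=(1-v_t)W_t\ge W_t/2$, and therefore $u_{t+1}\le(1-v_t)u_t+2g_th/W_{t_0}$. Summing up,

$$u_{t_1}+\sum_{t=t_0}^{t_1-1}v_tu_t\le\frac{2R^2+2hR}{W_{t_0}}\le\frac{8R^2}D. \tag{5.5}$$

*Step 3: The intensity stays large.* Let $\eta$ be the first $t\in\{t_0,\dots,t_1\}$ with $M_t<\nu_t/2$, and let $\eta=\infty$ if there is none. For a non-negative submartingale $(N_t)$ and non-increasing positive numbers $(c_t)$, the inequality of Chow (1960) states that

$$\mathbb P\Big(\max_{t_0\le t\le t_1}c_tN_t\ge1\Big)\le c_{t_0}\mathbb EN_{t_0}+\sum_{t=t_0}^{t_1-1}c_{t+1}\,\mathbb E(N_{t+1}-N_t).$$

We apply it with $N_t=(M_t-\nu_t)^2$ and $c_t=4/\nu_t^2$. Since $N_{k+1}=0$ and $\mathbb E(N_{t+1}-N_t)\le g_t\nu_t$, we obtain

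$$\mathbb P(\eta<\infty)\le4R/\nu_{t_0}\le8R^2/D. \tag{5.6}$$

*Step 4: An intermediate process.* Let $\zeta=\min\{\eta,t_1\}$. We define $(Y^*_t,\lambda^*_t)_{t>k}$ by

$$\lambda^*_{k+1}=\lambda_{k+1}+\delta_{k+1},\qquad\lambda^*_{t+1}=a_tY^*_t+b_t\lambda^*_t+z_{t+1}.$$

Here $Y^*_t=Y_t+U_t$ for $t<\zeta$, while for $t\ge\zeta$ we draw $Y^*_t$ afresh from $\mathrm{Pois}(\lambda^*_t)$. Then $\lambda^*_t=\lambda_t+\delta_t$ for $t\le\zeta$. Let $Q^*$ be the law of $(Y^*_t)_{t\ge T}$.

Let $\mathcal G_t$ be generated by all variables $Y_u,U_u,Y^*_u$ with $u\le t$. The event $\{t<\zeta\}$ belongs to $\mathcal G_{t-1}$. Given $\mathcal G_{t-1}$, the count $Y^*_t$ is Poisson with mean $\lambda^*_t-\theta_t\delta_t$ on this event, and with mean $\lambda^*_t$ on its complement. Note that $\lambda^*_t$ is exactly the intensity which the model with $\xi=h$ assigns to the history $Y^*_{k+1},\dots,Y^*_{t-1}$.

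The relative entropy of $\mathrm{Pois}(\mu)$ with respect to $\mathrm{Pois}(\mu')$ is at most $(\mu-\mu')^2/\mu'$. By the chain rule and the convexity of relative entropy, the law of $(Y^*_t)_{t>k}$ has relative entropy at most

$$\sum_{t=t_0}^{t_1-1}\mathbb E\Big[\frac{\theta_t^2\delta_t^2}{\lambda^*_t};\,t<\zeta\Big]\le\sum_{t=t_0}^{t_1-1}\frac{2\theta_t^2\,\mathbb EH_t^2}{g_t\nu_t}\le\frac2{\kappa^2}\sum_{t=t_0}^{t_1-1}v_tu_t$$

with respect to that model. Pinsker's inequality and (5.5) yield $d_{TV}(Q^*,Q_h)\le CR/\sqrt D$.

Given $\mathcal G_{t_1-1}$, the sequences $(Y_t)_{t\ge t_1}$ and $(Y^*_t)_{t\ge t_1}$ both follow the model. On the event $\{\eta=\infty\}\in\mathcal G_{t_1-1}$ their initial intensities are $\lambda_{t_1}$ and $\lambda_{t_1}+\delta_{t_1}$, and

$$\frac{\delta_{t_1}^2}{\lambda_{t_1}}\le\frac{2H_{t_1}^2}{g_{t_1}\nu_{t_1}}\le\frac{4H_{t_1}^2}{\kappa W_{t_1}}.$$

Since $t_1\le T$ and $D\ge R^2$, it follows from (5.4) to (5.6) that

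$$d_{TV}(Q_0,Q^*)\le\frac{8R^2}D+\sqrt{\frac{4C_0u_{t_1}}\kappa}\le\frac{CR}{\sqrt D}.$$

The triangle inequality completes the proof. ∎

For the lower bounds we test the future with a single monotone function of $Y_T$.

**Lemma 5.3.** *Suppose that (A3) holds. Let $x_0\ge0$, and let $s\ge R$ satisfy $s^2\ge Rx_0+(1+K)D$. Then there is a function $\varphi:\mathbb R\to[-1,1]$ such that $G(x)=\mathbb E(\varphi(g_TY_T)\mid\xi=x)$ is non-decreasing and*

$$|G(x)-G(x_0)|\ge\tfrac18\min\{1,|x-x_0|/s\}\qquad\text{for all }x\ge0. \tag{5.7}$$

*If $x_0$ is a median of $\xi$, then*

$$\beta(k,n)\ge2\alpha(k,n)\ge\tfrac1{16}\,\mathbb E\min\{1,|\xi-x_0|/s\}. \tag{5.8}$$

*Proof.* Let $\varphi(y)$ be $(y-x_0-\nu_T)/(4s)$, truncated to $[-1,1]$. By additivity,

$$G(x+h)-G(x)=\mathbb E[\varphi(N+\Delta)-\varphi(N)]\qquad(h>0).$$

Here $N$ is distributed as $g_TY_T$ given $\xi=x$, and $\Delta\ge0$ is independent of $N$, with mean $h$ and variance at most $Rh$. In particular, $G$ is non-decreasing.

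Now let $\max\{0,x_0-s\}\le x\le x_0$ and $h\le s$. By (5.2) and Chebyshev's inequality, $N-x_0-\nu_T\in[-3s,2s]$ with probability at least $3/4$. On this event,

$$\varphi(N+\Delta)-\varphi(N)\ge\frac{\min\{\Delta,2s\}}{4s}\ge\frac1{4s}\Big(\Delta-\frac{\Delta^2}{8s}\Big).$$

Since $\mathbb E\Delta^2\le2hs$, we obtain $G(x+h)-G(x)\ge9h/(64s)$. This proves (5.7) for $|x-x_0|\le s$, and monotonicity extends it to all $x$.

The quantity $\mathbb E|G(\xi)-\mathbb EG(\xi)|$ is the covariance of $\varphi(g_TY_T)$ and the $\mathcal F_k$-measurable sign of $G(\xi)-\mathbb EG(\xi)$. By the covariance inequality for bounded variables, it is at most $4\alpha(k,n)$. If $x_0$ is a median of $\xi$, then $G(x_0)$ is a median of $G(\xi)$, so the same quantity is at least $\mathbb E|G(\xi)-G(x_0)|$. This gives (5.8). ∎

**Proof of Proposition 2.1.** The lower bound follows from (5.7), applied with $K=0$, $x_0=x$ and $s=S(x)$, because $|G(x)-G(x')|\le2\,d_{TV}(Q_x,Q_{x'})$.

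For the upper bound we use Lemma 5.1 with $j=k+1$. We have $Q_x=Q_0*\Gamma_x$ and $1/R\le p\le C_0/R$. Hence (5.3) shows that

$$d_{TV}(Q_x,Q_{x'})\le\frac{C|x-x'|}{\max\{R,\sqrt{Rx}\}}.$$

It remains to prove the bound $C|x-x'|/\sqrt D$ when $D>0$.

The finite signed measures on sequences form a commutative Banach algebra under convolution and the total variation norm $\|\cdot\|$, with unit $\Gamma_0$. Let $\mathcal A=p(\chi-\Gamma_0)$, so that $\Gamma_x=\exp(x\mathcal A)$. Choose $h=1/(2p)$. Then $\|h\mathcal A\|\le1$ and $R/(2C_0)\le h\le R$. We have

$$Q_h-Q_0=h\,Q_0*\mathcal A*\Big(\Gamma_0+\sum_{l\ge1}\frac{(h\mathcal A)^{*l}}{(l+1)!}\Big),$$

and the series has norm at most $e-2<3/4$. Together with Lemma 5.2 this yields

$$\|Q_0*\mathcal A\|\le\frac4h\,\|Q_h-Q_0\|\le\frac C{\sqrt D}.$$

Finally, $Q_{x'}-Q_x=\int_x^{x'}Q_0*\mathcal A*\Gamma_u\,du$ has norm at most $|x-x'|\,\|Q_0*\mathcal A\|$. ∎

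We turn to the distribution of $\xi$ for a deterministic input. By additivity we may write $\xi=\xi_0+\dots+\xi_k$ with independent summands, where $\xi_i$ belongs to the process whose only input is $z_i$. By (5.1),

$$\mathbb E\xi_i=w_i,\qquad\kappa^2w_iL_i\le\operatorname{var}(\xi_i)\le w_iL_i,\qquad\mathbb E(\xi_i-w_i)^3\le2w_iL_i^2. \tag{5.9}$$

For the last inequality, note that in this process the third central moment of $M_t$ increases in step $t\in\{i,\dots,k\}$ by

$$3q_t^2g_t\operatorname{var}(M_t)+q_t^3g_t^2w_i\le w_i\big(3g_t\tau(i,t-1)+g_t^2\big)\le2w_i\big(\tau(i,t)^2-\tau(i,t-1)^2\big).$$

The probability that the same process has a non-zero count at some time $t\ge T$ equals both $\mathbb E[1-e^{-p(k+1,T)\xi_i}]$ and $1-e^{-p(i,T)w_i}$. Since $\min\{1,y\}\le2(1-e^{-y})$ for $y\ge 0$, Lemma 5.1 gives

$$\mathbb E\min\{1,\xi_i/R\}\le2C_0\,w_i/L_i. \tag{5.10}$$

**Lemma 5.4.** *Let the input be deterministic. For all $x_0\in\mathbb R$, $s>0$ and $\varepsilon\in(0,1]$,*

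$$J:=\mathbb E\min\{1,|\xi-x_0|/s\}\ge c\,\min\{\varepsilon,F_s(\varepsilon)\}.$$

*Proof.* Each $\xi_i$ is an affine function of finitely many counts, with non-negative coefficients. By the family decomposition in the proof of Lemma 5.1, it is a constant plus a compound Poisson variable with a finite jump measure $\Lambda_i$ on $(0,\infty)$. Let $\Lambda=\sum_i\Lambda_i$ and $U=(\xi-x_0)/s$, and put

$$f(\omega)=\int\big(1-\cos(\omega u/s)\big)\,\Lambda(du).$$

The characteristic function of $U$ has modulus $e^{-f(\omega)}$. Hence

$$1-e^{-f(\omega)}\le\mathbb E[1-\cos(\omega U)]. \tag{5.11}$$

*Case (i): $f(\omega)>1$ for some $\omega\in(0,1/\varepsilon]$.* Since $1-\cos y\le\min\{2,|y|\}$, (5.11) gives $1-e^{-1}\le2J/\varepsilon$, and so $J\ge\varepsilon/4$.

*Case (ii): $f\le1$ on $(0,1/\varepsilon]$.* On this interval $1-e^{-f}\ge f/2$. We integrate (5.11), using

$$\int_0^\infty\frac{1-\cos(\omega y)}{1+\omega^2}\,d\omega=\frac\pi2\big(1-e^{-|y|}\big)\le\frac\pi2\min\{1,|y|\},$$

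and obtain

$$\pi J\ge\int I(u/s)\,\Lambda(du),\qquad\text{where }\ I(y)=\int_0^{1/\varepsilon}\frac{1-\cos(\omega y)}{1+\omega^2}\,d\omega.$$

For $y\ge1$, the interval $[0,1]$ contributes at least $(1-\sin1)/2>1/30$ to $I(y)$. For $0<y<1$, put $\omega_0=1/\max\{y,\varepsilon\}\in[1,1/\varepsilon]$. On $[\omega_0/2,\omega_0]$ we have $1-\cos(\omega y)\ge\omega^2y^2/3$ and $\omega^2/(1+\omega^2)\ge1/5$, so that $I(y)\ge y^2\omega_0/30$. In both cases $30\,I(y)\ge y^2/((y+\varepsilon)(y+1))$. Therefore

$$30\pi J\ge\sum_{i=0}^k\int\frac{u^2\,\Lambda_i(du)}{(u+\varepsilon s)(u+s)}.$$

The second and third moments of $\Lambda_i$ are the second and third central moments of $\xi_i$. If $w_i>0$, then by (5.9) the measure $u^2\Lambda_i(du)$ has mass at least $\kappa^2w_iL_i$ and barycentre at most $2L_i/\kappa^2$. The function $u\mapsto1/((u+\varepsilon s)(u+s))$ is convex and decreasing. By Jensen's inequality, the last sum is at least $\kappa^6F_s(\varepsilon)/4$. ∎

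**Proof of Theorem 2.1.** (i) Write $\varepsilon=\varepsilon(k,n)$. If $\varepsilon=0$, then $w_0=\dots=w_k=0$ and $\beta(k,n)=0$. We therefore assume that $\varepsilon>0$. All sums below range over indices $i\le k$.

*Upper bound.* We may assume that $\varepsilon\le1$. Split the indices into

$$I_1=\{i:L_i\le\varepsilon\bar s\},\qquad I_2=\{i:\varepsilon\bar s<L_i\le\bar s\},\qquad I_3=\{i:L_i>\bar s\}.$$

The equation $F_{\bar s}(\varepsilon)=\varepsilon$ implies

$$\sum_{I_1}w_iL_i\le4\varepsilon^2\bar s^2,\qquad\sum_{I_2}w_i\le4\varepsilon\bar s,\qquad\sum_{I_3}\frac{w_i}{L_i}\le4\varepsilon.$$

Let $x_0=\sum_{I_1\cup I_2}w_i$. Since $\bar s\ge R$, the set $I_1\cup I_2$ contains all $i$ with $L_i\le R$, and so $S(x_0)\ge\bar s$. From (2.2), Proposition 2.1, (5.9) and (5.10) we conclude that

$$\beta(k,n)\le C\,\mathbb E\min\Big\{1,\frac{|\xi-x_0|}{\bar s}\Big\}\le C\Big(\frac1{\bar s}\Big(\sum_{I_1}w_iL_i\Big)^{1/2}+\frac2{\bar s}\sum_{I_2}w_i+2C_0\sum_{I_3}\frac{w_i}{L_i}\Big)\le C\varepsilon.$$

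*Lower bound.* Now let $x_0$ be a median of $\xi$, and let $s=S(x_0)$. By (5.8) and Lemma 5.4,

$$2\alpha(k,n)\ge c\,\min\{\varepsilon',F_s(\varepsilon')\}\qquad\text{for all }\varepsilon'\in(0,1]. \tag{5.12}$$

Put $c_1=1/(40C_0)$. If $F_s(1)\ge c_1$, the assertion follows with $\varepsilon'=1$. Otherwise,

$$\sum_{L_i>s}\frac{w_i}{L_i}\le4c_1,\qquad\sum_{L_i\le s}w_iL_i\le4c_1s^2. \tag{5.13}$$

By (5.10) and (5.13), the sum $\sum_{L_i>s}\xi_i$ exceeds $R$ with probability at most $8C_0c_1=1/5$. By Markov's inequality, $\sum_{L_i\le s}\xi_i$ exceeds $4\sum_{L_i\le s}w_i$ with probability at most $1/4$. As $1/5+1/4<1/2$, the median satisfies $x_0\le R+4\sum_{L_i\le s}w_i$. Using (5.13) once more,

$$s^2\le2R^2+D+4R\sum_{L_i\le R}w_i+4\sum_{R<L_i\le s}w_iL_i\le4\bar s^2+\frac{s^2}2.$$

Thus $s^2\le8\bar s^2$, which implies $F_s\ge F_{\bar s}/8$. For $\varepsilon'=\min\{1,\varepsilon\}$ we have $F_{\bar s}(\varepsilon')\ge\varepsilon'$. Now (5.12) yields $\beta(k,n)\ge2\alpha(k,n)\ge c\,\varepsilon'$.

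(ii) We have $\Phi(k,n)=F_{\bar s}(1)$. The function $F_{\bar s}$ is non-increasing, and $u\mapsto uF_{\bar s}(u)$ is non-decreasing. If $\varepsilon\le1$, it follows that $\varepsilon^2\le\Phi(k,n)\le\varepsilon$. If $\varepsilon>1$, then $\Phi(k,n)>1$. In both cases the assertion follows from (i). ∎

**Proof of Theorem 2.2.** Note that $V_t=\sum_{j\le t}g_j\,\mathbb EM_j$, and hence

$$V_T-V_k=R\,\mathbb E\xi+D. \tag{5.14}$$

The process can be generated by first drawing the whole input and then the counts. Given the input, the results for the deterministic case therefore apply.

(i) By (5.1) we have $\xi=M_k+q_kg_k(Y_k-\lambda_k)$ and

$$\operatorname{var}(M_k)=\sum_{j<k}q_j^2g_j\,\mathbb EM_j+\sum_{j\le k}g_j^2\operatorname{var}(Z_j),$$

where the last sum is at most $KV_k$. The three quantities

$$\operatorname{var}(g_kY_k),\qquad \operatorname{cov}(g_kY_k,g_TY_T)=\operatorname{cov}(g_kY_k,\xi),\qquad \operatorname{var}(\xi)$$

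equal $\operatorname{var}(M_k)+q_k^lg_k\,\mathbb EM_k$ with $l=0,1,2$, respectively. They all lie in $[\kappa^2V_k,(1+K)V_k]$. Likewise $\operatorname{var}(g_TY_T)\asymp V_T$, which proves the assertion on the correlation.

Let $x_0=\mathbb E\xi$ and $A=R^2+Rx_0$, and put $\widehat D=\sum_{i=k+1}^Tg_iZ_i\,\tau(i,T)$. We condition on $(Z_t)_{t>k}$, which is independent of $\xi$. Then (2.2) and Proposition 2.1 give

$$\beta(k,n)\le C\;\mathbb E|\xi-x_0|\;\mathbb E\big[(A+\widehat D)^{-1/2}\big].$$

We claim that the last expectation is at most $C(A+D)^{-1/2}$. This is clear if $D\le A$. If $D>A$, we use that $\widehat D$ has mean $D$ and variance at most $KR^2D$, so that $\mathbb P(\widehat D<D/2)\le2R\sqrt{K/D}$. Since $A\ge R^2$, the expectation is then at most $(\sqrt2+2\sqrt K)/\sqrt D$, which proves the claim.

With (5.14) we obtain $\beta(k,n)\le C\sqrt{V_k/(V_T-V_k)}$. This gives the assertion if $V_k\le V_T/2$. In the remaining case it follows from $\beta(k,n)\le1$.

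(ii) We have

$$\tfrac12\,\tau(0,t)^2\le\sum_{i=0}^tg_i\,\tau(i,t)\le\tau(0,t)^2. \tag{5.15}$$

Hence $R^2\le2V_T/\underline z$, and $L_i^2\le2V_k/\underline z$ for all $i\le k$. Let $x_0$ be a median of $\xi$, so that $x_0\le2\,\mathbb E\xi$. By (5.14), Lemma 5.3 applies with

$$s^2=(2+K+2/\underline z)\,V_T.$$

Put $\varepsilon=\sqrt{V_k}/s\le1$ and $\widehat V=\sum_{i\le k}g_iZ_iL_i$. For all $i\le k$ we have $(L_i+\varepsilon s)(L_i+s)\le Cs\sqrt{V_k}$. We apply Lemma 5.4 conditionally on $Z_0,\dots,Z_k$, with $g_iZ_i$ in place of $w_i$. Together with (5.8) this yields

$$\beta(k,n)\ge2\alpha(k,n)\ge c\,\varepsilon\;\mathbb E\min\{1,\widehat V/V_k\}.$$

The variable $\widehat V/V_k$ has mean one and variance at most $KL_0^2/V_k\le2K/\underline z$. By the Paley–Zygmund inequality, it is at least $1/2$ with probability at least $1/(4+8K/\underline z)$. Hence $\beta(k,n)\ge c\sqrt{V_k/V_T}$.

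Finally, the sequence $n\mapsto\sup_kV_k/V_{k+n}$ is bounded by one, non-increasing and submultiplicative. It is therefore either identically one or geometrically decaying. ∎

**Proof of Corollary 3.1.** Assertion (i) follows from Theorem 2.2(ii) and (5.15).

The ratio $V_t/\tau(0,t)$ is the average of the non-decreasing numbers $\mathbb EM_0,\dots,\mathbb EM_t$ with weights $g_0,\dots,g_t$, so it is non-decreasing in $t$. Hence $V_k/V_{k+n}\le r(k,n)$ whenever $V_k>0$, and (ii) follows from Theorem 2.2(i).

For the lower bound in (iii), take $z_t=1$ for $t\ge1$ and let $z_0\to\infty$. Then $V_k/V_{k+n}\to r(k,n)$, and Theorem 2.2(ii) applies with $K=0$ and $\underline z=1$. ∎

**Proof of Corollary 3.2.** (i) Here $g_t=1$, $w_i=z_i$, $L_i=k-i+1$ and $R=n$. Consequently $n\le\bar s\le n\sqrt{1+2\bar z}$. Let

$$\Psi(k,n)=\sum_{i=0}^k\frac{z_i}{k-i+n}.$$

Then $\varepsilon(k,n)\le F_{\bar s}(0)\le\Psi(k,n)$. For the pair $(k+n,n)$, each index $i\le k$ has age $k-i+n+1\in[n,2(k-i+n)]$, which shows that $\Phi(k+n,n)\ge c\,\Psi(k,n)$. We apply Theorem 2.1 and take the supremum over $k$.

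(ii) Let $(z_t)$ be non-increasing. Then the means $\tilde z_n=n^{-1}\sum_{i<n}z_i$ are non-increasing as well. Put $\ell(k,n)=\log(1+(k+1)/n)$, and note that $\ell(k,n)\le\sum_{j=0}^k(j+n)^{-1}\le2\ell(k,n)$. Splitting the sum $\Psi(k,n)$ at $i=k/2$ for the upper bound, we obtain

$$z_k\,\ell(k,n)\le\Psi(k,n)\le2\tilde z_n+2z_{\lceil k/2\rceil}\,\ell(k,n). \tag{5.16}$$

If $z_t\log t\to0$, the right-hand side tends to zero as $n\to\infty$, uniformly in $k$. Conversely, the left-hand side shows that $\sup_k\Psi(k,n)\ge\limsup_{t\to\infty}z_t\log t$ for every $n$.

(iii) With $\gamma'=\min\{\gamma,1\}$, the function $u\mapsto u^{-\gamma'}\log(1+u)$ is bounded on $(0,\infty)$. The last term in (5.16) is therefore at most $Cn^{-\gamma'}\le C\tilde z_n$. Since $\Psi(n-1,n)\ge\tilde z_n/2$, we conclude that $\beta(n)\asymp\tilde z_n$, which has the stated order. ∎
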